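# A Short Proof of the Sign Condition for Illusory Correlation Under Experience Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who avoids alternatives she rates poorly can acquire correlated beliefs about two independent attributes. Denrell and Le Mens (2008) showed that the long-run correlation is positive if the logarithm of the sampling probability has a negative cross derivative everywhere, and negative if that derivative is positive everywhere. This paper gives a short, self-contained proof in their model, whenever their limiting density is normalizable and has finite variances. The sign follows from integrating one pointwise inequality. Convergence of the beliefs is also proved directly. No theorem on total positivity or semi-Markov processes is used.

**Keywords:** Experience Sampling; Illusory Correlation; Covariance Inequalities; Markov Chains.

## Introduction

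Sampling accounts of judgment trace biased beliefs to the way people choose what to observe (e.g., Denrell, 2005). Denrell and Le Mens (2008, 2011) applied this idea to illusory correlation. The main result of their 2008 paper, its Proposition 1, determines the sign of the correlation from the shape of the sampling rule. Its proof, taken from Denrell and Le Mens (2007), has two parts. Semi-Markov theory supplies the limiting density of beliefs, and results on total positivity (Karlin & Rinott, 1980) supply the sign.

Both parts can be replaced by elementary arguments. Imagine a diner who is learning about the food and the service at a restaurant. If she went every day, her two opinions would be independent. Since she sometimes stays away, each pair of opinions is weighted by the time she waits before returning. If that waiting time were a function of the first opinion multiplied by a function of the second, the opinions would still be independent in the long run.

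The idea of the proof is to compare the actual waiting time with such a product, chosen to agree with it on one horizontal line and one vertical line. The hypothesis says which of the two is larger in each of the four quadrants. When the lines are suitably placed, this comparison gives the sign of the covariance at once.

I first state the model and its limiting density. I then prove the main result and deduce the other three propositions of Denrell and Le Mens (2008), keeping their numbering. The Discussion compares the argument with earlier proofs and credits the ideas it borrows. Only basic measure theory is assumed.

## Model

The model is that of Denrell and Le Mens (2008). Observations and beliefs lie in a product of intervals $S$, which may be the whole plane. The belief in period $t$ is $z_t=(\hat x_t,\hat y_t)$, and $z_0\in S$ is arbitrary.

1. A learner with belief $z$ samples with probability $Q(z)\in(0,1]$. The function $Q$ is Borel and nondecreasing in each argument.
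2. If she samples, she observes a fresh independent copy of a random vector $\xi$. Its two coordinates are independent, and each has a density and a finite mean.
3. After sampling, her belief becomes $(1-b)z+b\xi$, where $0<b<1$. Otherwise it remains $z$.

## The Limiting Density of Beliefs

Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$, and put

$$(U,V)=\sum_{k\ge0}b(1-b)^k\xi_k. \tag{1}$$

The series converges almost surely because $E|\xi|<\infty$. It describes the long-run belief of a learner who always samples. The variables $U$ and $V$ are independent. They have densities $g_1$ and $g_2$, since each contains an independent summand with a density. Define

$$h(x,y)=\frac{g_1(x)g_2(y)}{C\,Q(x,y)},\qquad C=E\left[\frac1{Q(U,V)}\right], \tag{2}$$

and let $(\hat X,\hat Y)$ have density $h$.

**Standing assumption.** *$C$ is finite, and $\hat X$ and $\hat Y$ have finite variances.*

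The original statement needs this assumption too, for otherwise its density or its correlation is undefined. The finite means in item 2 are no further restriction. Since $g_1g_2\le Ch$, the variables $U$ and $V$ must be integrable, and hence so must the independent summand $b\xi_0$.

**Lemma 1** *For every initial belief and every bounded Borel function $f$, $E f(z_t)\to E f(\hat X,\hat Y)$ as $t\to\infty$.*

**Proof.** Let $\mu$ be the law of $(U,V)$ and $\pi$ the law of $(\hat X,\hat Y)$, and write $\mu(f)$ and $\pi(f)$ for integrals. The transition operator of a learner who always samples is $Kf(z)=Ef((1-b)z+b\xi)$. That of the actual learner is

$$Pf=f+Q\cdot(Kf-f). \tag{3}$$

One more update turns (1) into a series of the same form, so $\mu(Kf)=\mu(f)$. The factors $Q$ in (2) and (3) cancel, and therefore

$$\pi(Pf-f)=\mu(Kf-f)/C=0.$$

Thus $\pi$ is stationary. The Appendix completes the proof by showing that $P^tf\to\pi(f)$ at every point. ■

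## What Determines the Sign When $N=2$?

### The General Condition

The following statement contains the original Proposition 1. It also covers sampling rules that are not differentiable.

**Proposition 1** *In the above model, under the standing assumption:*

*i) $\hat X$ and $\hat Y$ have strictly positive correlation if*

$$Q(x,y)\,Q(x',y')<Q(x,y')\,Q(x',y)\quad\text{whenever }x<x',\ y<y'. \tag{4}$$

*This holds in particular if $Q$ is twice continuously differentiable and $\partial^2\ln Q/\partial x\partial y<0$ on $S$.*

*ii) They have strictly negative correlation if (4) holds with the inequality between the products reversed. This holds in particular if $Q$ is twice continuously differentiable and $\partial^2\ln Q/\partial x\partial y>0$ on $S$.*

**Proof.** Integrating the cross derivative over $[x,x']\times[y,y']$ gives (4) or its reverse. Assume (4). Choose first $\beta$ and then $\alpha$ so that

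$$\beta=E\hat Y,\qquad E\left[\frac{U-\alpha}{Q(U,\beta)}\right]=0. \tag{5}$$

Both are weighted means, so $(\alpha,\beta)\in S$. By (4), the difference $Q(x,\beta)Q(\alpha,y)-Q(x,y)Q(\alpha,\beta)$ has the sign of $(x-\alpha)(y-\beta)$. Hence, for all $x\ne\alpha$ and $y\ne\beta$,

$$\frac{(x-\alpha)(y-\beta)}{Q(x,y)}>Q(\alpha,\beta)\cdot\frac{x-\alpha}{Q(x,\beta)}\cdot\frac{y-\beta}{Q(\alpha,y)}. \tag{6}$$

Substitute $(U,V)$, which avoids the two excluded lines almost surely, and take expectations. By (2), the left side gives $C\,E[(\hat X-\alpha)(\hat Y-\beta)]$, which is $C\operatorname{Cov}(\hat X,\hat Y)$ because $\beta=E\hat Y$. The right side factors by independence. Thus

$$C\operatorname{Cov}(\hat X,\hat Y)>Q(\alpha,\beta)\,E\left[\frac{U-\alpha}{Q(U,\beta)}\right]E\left[\frac{V-\beta}{Q(\alpha,V)}\right]=0.$$

For ii), reverse the inequalities.

It remains to check that the last two expectations exist. Since $\beta$ is a weighted mean of $V$, we have $\Pr(V\le\beta)>0$. By independence and the monotonicity of $Q$,

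$$\Pr(V\le\beta)\,E\left[\frac{1+|U|}{Q(U,\beta)}\right]\le E\left[\frac{1+|U|}{Q(U,V)}\right]=C\,E(1+|\hat X|)<\infty.$$

So $\alpha$ is well defined and $\Pr(U\le\alpha)>0$. The same bound with the coordinates exchanged handles the other expectation. ■

If $S$ is bounded, Lemma 1 shows that the covariance of $\hat x_t$ and $\hat y_t$ has the stated sign for all sufficiently large $t$.

### Substitutable Attributes

Suppose that $Q=1/(1+e^{-su})$, where $s>0$ and the utility $u$ is twice continuously differentiable and strictly increasing in each argument. With subscripts for partial derivatives, $(\ln Q)_x=s(1-Q)u_x$, and so

$$(\ln Q)_{xy}=s(1-Q)\,(u_{xy}-sQ\,u_xu_y). \tag{7}$$

**Proposition 2** *For such a rule, under the standing assumption, the correlation is positive if $u_{xy}\le0$ on $S$.*

**Proof.** Expression (7) is nowhere positive, and it is negative wherever $u_x>0$ and $u_y>0$. By strict monotonicity, each of these two conditions holds on a dense open set. The integral of (7) over any rectangle is therefore negative, which is (4). ■

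### Power Mean Evaluations

Now take $S=(0,a)^2$ and $u=M-c$, where $c\in\mathbb R$ and $M=[(x^p+y^p)/2]^{1/p}$. For $p=0$, let $M=\sqrt{xy}$. The standing assumption is automatic here, because $S$ and $1/Q$ are bounded. The original Proposition 3 asserts that some threshold $p^*<1$ exists below which the correlation is negative. One may take $p^*=1-sa$.

**Proposition 3** *For the logistic rule with this utility, the correlation is positive if $p\ge1$ and negative if $p\le1-sa$.*

**Proof.** We have $M_x=\frac12(x/M)^{p-1}>0$, likewise $M_y>0$, and $M_{xy}=(1-p)M_xM_y/M$. Thus (7) has the sign of $1-p-sMQ$. Since $0<sMQ<sa$, Proposition 1 gives both assertions. ■

### Why Is One Comparison Enough?

The function $Q_0(x,y)=Q(x,\beta)Q(\alpha,y)/Q(\alpha,\beta)$ is the product that agrees with $Q$ on the lines $x=\alpha$ and $y=\beta$. Under (4), the waiting time $1/Q$ exceeds $1/Q_0$ in the two quadrants where $(x-\alpha)(y-\beta)$ is positive. It falls short of $1/Q_0$ in the other two. Passing from the weight $1/Q_0$ to the weight $1/Q$ therefore raises the integral of $(x-\alpha)(y-\beta)$ in every quadrant.

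Each coordinate of the crossing point has one job. The choice of $\beta$ makes the second integral a positive multiple of the covariance. The choice of $\alpha$ makes the first integral zero. The two choices do not interfere, because a covariance requires only one of its variables to be centered.

## Discussion

The model, the density (2) and the sign conditions are due to Denrell and Le Mens (2007, 2008). My description of their proof follows the 2008 paper, and I have not checked it against the full texts of the 2007 and 2011 articles.

There are several earlier routes from (2) to the sign. One cites the correlation inequalities of Karlin and Rinott (1980). Another, due to Lehmann (1966), passes from monotone likelihood ratios to regression dependence, then to quadrant dependence, and ends with Hoeffding's covariance formula. The shortest I know takes an independent copy $(U',V')$, writes the covariance as a fourfold integral, and symmetrizes it. With $w=1/Q$, this gives

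$$4C^2\operatorname{Cov}(\hat X,\hat Y)=E\big[(U-U')(V-V')\{w(U,V)w(U',V')-w(U,V')w(U',V)\}\big].$$

This identity is an instance of the composition formula for determinants (Karlin, 1968; see also Bonnefont, Hillion & Saumard, 2023, Proposition 2.6).

The proof through (6) needs no covariance identity, no second copy and no symmetrization. It also uses (4) only for rectangles with a corner at one fixed point, whereas the routes above use all rectangles. The symmetrization proof is already brief, so the gain over it lies in these ingredients more than in length. The theory of total positivity does yield stronger forms of dependence, but Proposition 1 does not need them.

For the limit of the beliefs, the Appendix replaces the appeal to semi-Markov theory. One could instead use a general convergence theorem for Markov chains. Forré (2026) gives a recent self-contained proof of such a theorem, in total variation, through overlap bounds, renormalization and truncation. The weaker convergence required here needs none of these steps, because (3) turns the inequality $F\le PF$ into $F\le KF$, and the iterates of $K$ are explicit.

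Several ingredients are borrowed. Odds ratios relative to a reference point are a standard description of dependence (e.g., Geenens, 2023). Centering at a crossing point, so that an integrand keeps one sign, is a familiar way to prove Chebyshev's inequality for monotone functions. Following a subsequence that attains an upper limit is the device of Erdős, Feller and Pollard (1949). The next section uses the classical fact that averages of log-convex functions are log-convex (Artin, 1964). I have not seen the argument (5)–(6) elsewhere, though something this elementary may have been noticed before.

## Power Mean Evaluations With $N>2$ Attributes

The proof of Lemma 1 does not depend on the dimension. With $N$ independent attributes, the limiting density is therefore proportional to $g_1(x_1)\cdots g_N(x_N)/Q(x_1,\dots,x_N)$, where $g_i$ is the density of the $i$th coordinate $U_i$ of the series (1). Denrell and Le Mens (2008) obtain the next result from multivariate total positivity. It also follows from the case of two attributes.

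**Proposition 4** *Let $S=(0,a)^N$ and $Q=1/(1+e^{-su})$, where $s>0$ and $u=(\frac1N\sum_i x_i^p)^{1/p}-c$. If $p\ge1$, every two of the limiting beliefs are positively correlated.*

**Proof.** It suffices to treat the first two attributes. Write $1/Q=\phi(\sum_i x_i^p)$, where

$$\phi(v)=1+\exp\!\big(sc-s(v/N)^{1/p}\big).$$

The exponent is convex and strictly decreasing in $v$, and $r\mapsto\ln(1+e^r)$ is increasing and strictly convex. Hence $\ln\phi$ is strictly convex. Put $T=U_3^p+\dots+U_N^p$ and $\psi(v)=E\phi(v+T)$. For $v\ne v'$, the Cauchy–Schwarz inequality gives

$$\psi\Big(\frac{v+v'}2\Big)<E\sqrt{\phi(v+T)\,\phi(v'+T)}\le\sqrt{\psi(v)\psi(v')}.$$

So the continuous function $\ln\psi$ is strictly convex too.

Integrating out the other attributes leaves the density (2) with the sampling rule $\bar Q(x,y)=1/\psi(x^p+y^p)$. This rule is increasing, at most one, and bounded away from zero. For $x<x'$, strict convexity makes $\ln\psi(x'^p+y^p)-\ln\psi(x^p+y^p)$ strictly increasing in $y$. This is (4) for $\bar Q$, and Proposition 1 applies. ■

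## Appendix: On the Convergence of Beliefs

### When the Learner Always Samples

**Claim 1** *For each $z\in S$ there are numbers $\varepsilon_n(z)\to0$ such that $|K^nf(z)-\mu(f)|\le\varepsilon_n(z)$ for all Borel $f$ with $|f|\le1$.*

**Proof.** List the $n$ observations from the most recent to the oldest. Then $K^nf(z)=Ef(b\xi_0+R_n)$, where

$$R_n=(1-b)^nz+\sum_{k=1}^{n-1}b(1-b)^k\xi_k.$$

The $R_n$ are independent of $\xi_0$ and converge almost surely to a limit $R$, and $\mu(f)=Ef(b\xi_0+R)$. If $\gamma$ is the density of $b\xi_0$, we may take

$$\varepsilon_n(z)=E\int|\gamma(v-R_n)-\gamma(v-R)|\,dv.$$

This tends to zero by continuity of translation in $L^1$ and bounded convergence. ■

### When Sampling Depends on Beliefs

Fix a Borel function $f$ with $0\le f\le1$. Put $f_t=P^tf$, $F=\limsup_t f_t$ and $L=\mu(F)$.

**Claim 2** *$F\le L$ everywhere, with equality at some point.*

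**Proof.** Fatou's lemma, applied to $1-f_t$, gives $F\le PF$. By (3) and $Q>0$, this says that $F\le KF$. Iterating and using Claim 1, we get $F\le K^nF\to L$. Since $\mu(F)=L$, equality holds somewhere. ■

The last step uses a standard fact. If $\nu\ll\nu'$ are probability measures and $|d_j|\le1$, then

$$\nu'(|d_j|)\to0\quad\text{implies}\quad\nu(|d_j|)\to0. \tag{8}$$

Indeed, $\nu(|d_j|)\le m\,\nu'(|d_j|)+\nu(d\nu/d\nu'>m)$ for every $m>0$.

**Claim 3** *$L=\pi(f)$.*

**Proof.** Choose $z$ with $F(z)=L$, and times $t_j\to\infty$ with $f_{t_j}(z)\to L$. Fix $n\geq 1$, and for $t_j\ge n$ put $d_j=f_{t_j-n}-L$. By Claim 2, the positive parts $d_j^+$ tend to zero pointwise. By bounded convergence,

$$P^n|d_j|(z)=2P^nd_j^+(z)-\big(f_{t_j}(z)-L\big)\to0.$$

Whatever the observations are, the learner has a positive probability of sampling $n$ times in a row. Hence $K^n(z,\cdot)\ll P^n(z,\cdot)$, and (8) gives $K^n|d_j|(z)\to0$. By Claim 1,

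$$\liminf_t\mu(|f_t-L|)\le\varepsilon_n(z).$$

As $n$ is arbitrary, this lower limit is zero. Since $\pi\ll\mu$, (8) gives $\liminf_t\pi(|f_t-L|)=0$. By stationarity $\pi(f_t)=\pi(f)$ for every $t$, so $L=\pi(f)$. ■

Claims 2 and 3 show that $\limsup_tP^tf\le\pi(f)$ everywhere. Applying this to $1-f$ gives $\liminf_tP^tf\ge\pi(f)$. Shifting and rescaling extends the convergence to all bounded Borel $f$, which completes the proof of Lemma 1.
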